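# Sharp Suboptimality Bounds for Model Predictive Control with a Constraint Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Model Predictive Control (MPC) in which state constraints are imposed only on the first $M$ predicted steps. Under an assumption that bounds the value functions through a constant $\beta$, Do Nascimento, Wang, Papachristodoulou and Margellos obtained a performance guarantee that needs $M\sim2\beta\ln\beta$. For linear dynamics, quadratic costs and convex constraints, we determine the exact worst-case performance under the same assumption, over all dimensions and lengths of the unconstrained tail. The horizon becomes $M\sim\frac32\beta\ln\beta$. This is one case of a sharp bound for nonlinear systems, which strictly improves the earlier one when $M\ge2$ and a quadratic growth condition holds. Without further structure, no improvement is possible. For convex problems that are cost controllable with a constant bound, we also improve the linear programming estimate: asymptotically, its gap is multiplied by at most $2/e$.

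## I. Introduction

A predictive controller for a safety-critical system must respect its constraints while keeping the accumulated cost low. If the safe set is control invariant, constraining the first predicted step already ensures safety. Further constraints serve performance, and they cost computation. We ask how many are needed for a given performance guarantee.

### A. Related work

Do Nascimento et al. [1] separate the prediction horizon $N$ from the constraint horizon $M$. Adapting the relaxed dynamic programming argument of Grüne and Rantzer [2], they show under Assumption 1 below that the closed-loop cost is at most $1/\alpha_0$ times the open-loop value, provided that

$$
\alpha_0=1-\frac{\beta^{M+1}}{(\beta+1)^{M-1}}>0. \tag{1}
$$

Better estimates are known under cost controllability (Assumption 2), which is a stronger hypothesis [3]–[5]. The linear programming (LP) analysis of [4], [5] was extended to general terminal costs in [6], and the unconstrained tail can be regarded as such a cost. With constant bounds $\gamma_{k,\mathrm f}=\beta+1$ and $\epsilon_{\mathrm f}=\beta$, the index in [6, Theorem 7] is

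$$
\alpha_\infty=1-\frac{\beta^{M+1}}{(\beta+1)^M-\beta^M}. \tag{2}
$$

Other refinements use more data or change the controller. Examples are horizon-dependent constants [5], [6], decay rates for two different constraint sets [7], and a weighted tail [8]. Bounds for constrained linear quadratic MPC with terminal ingredients appear in [9]. Here we keep the controller of [1] and a single constant $\beta$.

### B. Main contributions

First, we derive an index $\alpha_\sigma$ that accounts for a growth margin $\sigma\in[0,\infty]$. Its endpoints are (1) and (2), and it strictly exceeds (1) for all $\sigma>0$ and $M\ge2$. Convex quadratic problems satisfying Assumption 1 automatically have $\sigma=1$.

Second, we show that $\alpha_\sigma$ is the best index depending only on $\beta$, $M$ and a finite $\sigma$. The index $\alpha_1$ remains optimal among linear quadratic problems with polytopic constraints. The same examples disprove the conjecture in [1] that adding constraints lowers the closed-loop cost.

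Third, for convex problems under cost controllability, we strictly improve (2) when $M\ge2$ and $\beta^2>\beta+1$.

Section II sets up the problem and Section III gives the results and proofs. Section IV applies them to control barrier functions, and Section V concludes.

## II. MPC with a constraint horizon: problem formulation

Consider $x^+=f(x,u)$, where $f:\mathcal D\times\mathcal U\to\mathcal D$ and $f(0,0)=0$, with a positive definite stage cost $l$. Each state $x$ in the safe set $\mathcal X\subseteq\mathcal D$ has a nonempty set of safe inputs $\mathcal U(x)\subseteq\mathcal U$, with $f(x,\mathcal U(x))\subseteq\mathcal X$. The basic case, used in our worst-case examples, is $\mathcal U(x)=\{u\in\mathcal U:f(x,u)\in\mathcal X\}$.

Let $N=M+\tilde N$ with $M,\tilde N\ge1$. For $x\in\mathcal X$ and $0\le n\le M$, define

$$
\begin{aligned}
V_n(x)=\min\ &\sum_{i=0}^{n+\tilde N-1}l(x_i,u_i)\\
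\text{subject to }\ &x_0=x,\quad x_{i+1}=f(x_i,u_i),\quad u_i\in\mathcal U,\\
&u_i\in\mathcal U(x_i)\ \text{ for } i<n.
\end{aligned} \tag{3}
$$

We call a feasible input sequence a *plan*, and assume that the minima are attained. For $n\ge1$,

$$
V_n(x)=\min_{u\in\mathcal U(x)}Q_n(x,u),\qquad Q_n(x,u)=l(x,u)+V_{n-1}(f(x,u)). \tag{4}
$$

Fix minimizers $\mu_n(x)$. The closed loop is $x(k+1)=f(x(k),\mu_M(x(k)))$, and its cost from $x(0)=x$ is

$$
J_\infty(x)=\sum_{k\ge0}l(x(k),\mu_M(x(k))).
$$

Let $V_\infty$ be the optimal infinite-horizon cost over safe inputs. Truncating input sequences shows that $V_M\le V_\infty$.

**Remark 1.** Our $V_n$ is $V^{\tilde N}_{\tilde N+n}$ in [1]. We count constraints as in the recursion (4), which the proof in [1] uses. The optimization problem displayed there has one more constraint. For that count, replace $V_0$ by the larger value in which the first step is constrained. Theorems 1 and 3 then hold with the same proofs.

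**Definition 1.** The problem is *convex* if $f$ is linear, $\sqrt l$ is convex, and the sets $\mathcal U$ and $\{(x,u):x\in\mathcal X,\ u\in\mathcal U(x)\}$ are convex.

Every positive definite quadratic form has a convex square root.

## III. Main results

### A. Optimality estimation

Throughout, $\beta>0$, $\gamma=\beta+1$, $\rho=\beta/\gamma$ and $t_+=\max\{t,0\}$.

**Assumption 1** (from [1]). For all $x\in\mathcal X$ and $1\le n\le M$,

$$
V_1(x)\le\gamma V_0(x),\qquad V_n(x)\le\gamma\, l(x,\mu_n(x)).
$$

**Assumption 2** (cost controllability). For all $x\in\mathcal X$, $u\in\mathcal U$ and $1\le n\le M$, we have $V_n(x)\le\gamma\, l(x,u)$.

Assumption 1 allows a non-optimal input to violate $V_n(x)\le\gamma l(x,u)$. The next definition measures how suboptimal such an input must be. We use the convention $\infty\cdot0=0$.

**Definition 2.** The problem has *margin* $\sigma\in[0,\infty]$ if, for all $x\in\mathcal X$, $u\in\mathcal U(x)$ and $1\le n\le M$,

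$$
Q_n(x,u)\ge V_n(x)+\frac{\sigma}{\beta}\Big(\sqrt{V_n(x)}-\sqrt{\gamma\, l(x,u)}\Big)_+^2. \tag{5}
$$

Every problem has margin $0$. Larger margins follow from familiar properties.

**Proposition 1.**

(a) A convex problem satisfying Assumption 1 has margin $1$.

(b) Suppose that Assumption 1 holds and that each $\sqrt{l(x,\cdot)}$ is $K$-Lipschitz. If $Q_n(x,u)-V_n(x)\ge c|u-\mu_n(x)|^2$ for all $x,u,n$ as in Definition 2, the problem has margin $\rho c/K^2$.

(c) Assumption 2 implies Assumption 1 and margin $\infty$.

For $P\ge1$, let $F_\sigma(P)$ be the largest $\Lambda\ge1$ such that

$$
\Lambda+\frac\sigma\beta\big(\sqrt\Lambda-\sqrt{\gamma b}\big)_+^2\le b+(1-b)P
\quad\text{for some } b\in[1/\gamma,1]. \tag{6}
$$

The feasible pairs $(\Lambda,b)$ form a nonempty compact set, so the maximum exists. Put

$$
\Lambda_0=\gamma,\qquad \Lambda_n=F_\sigma(\Lambda_{n-1}),\qquad \alpha_\sigma=1-\beta(\Lambda_{M-1}-1).
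$$

**Theorem 1.** Let Assumption 1 hold, and let the problem have margin $\sigma$. If $\alpha_\sigma>0$, then

$$
\alpha_\sigma J_\infty(x)\le V_M(x)\le V_\infty(x)\qquad\text{for all }x\in\mathcal X. \tag{7}
$$

The index has the following properties.

(i) For $\sigma=0$ and $\sigma=\infty$ it equals (1) and (2), respectively. For $\sigma=1$, which covers all convex problems,

$$
\boxed{\ \alpha_1=1-\beta\Big[\big(1+(\sqrt{\gamma}-1)\rho^{M-1}\big)^2-1\Big].\ } \tag{8}
$$

(ii) If $\sigma>0$ and $M\ge2$, then $\alpha_\sigma>\alpha_0$.

(iii) For fixed finite $\sigma$ and $\beta\to\infty$, the least $M$ with $\alpha_\sigma>0$ is

$$
\Big(1+\frac1{1+\sigma}+o(1)\Big)\beta\ln\beta .
$$

**Theorem 2.** Fix $\beta>0$ and $M\ge1$.

(a) Let $\sigma<\infty$. For every sufficiently large $\tilde N$, there are a problem satisfying Assumption 1 with margin $\sigma$ and a state $x\ne0$ such that $J_\infty(x)=V_M(x)/\alpha_\sigma$ if $\alpha_\sigma>0$, and $J_\infty(x)=\infty$ otherwise.

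(b) Consider all problems satisfying Assumption 1 in which $f$ is linear, $l$ is a positive definite quadratic form in $(x,u)$, and $\mathcal X,\mathcal U$ are polytopes. The dimensions and $\tilde N$ are arbitrary. Over these problems and their nonzero safe states,

$$
\sup\frac{J_\infty(x)}{V_M(x)}=
\begin{cases}1/\alpha_1,&\alpha_1>0,\\ \infty,&\alpha_1\le0.\end{cases}
$$

If $\alpha_1<0$, one of these problems has a nonzero closed-loop equilibrium, although every constraint horizon $1\le n<M$ with the same $N$ gives finite closed-loop cost on $\mathcal X$.

By part (a), some additional structure is necessary to improve (1). The gain from convexity is

$$
\frac{1-\alpha_0}{1-\alpha_1}=\frac{\sqrt\gamma+1}{2+(\sqrt\gamma-1)\rho^{M-1}}
\longrightarrow\frac{\sqrt\gamma+1}{2}\qquad(M\to\infty),
$$

which is unbounded in $\beta$.

Convexity also helps under Assumption 2. Take numbers $\omega_j>0$ and $q_j\ge1$ for $0\le j<M$, with $q_0=1$. Set

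$$
c_j=(q_j-1)\omega_j,\qquad c_M=0,\qquad z_{-1}=1,\qquad z_j=z_{j-1}+\omega_j-c_j .
$$

Call these weights *admissible* if

$$
z_{M-1}\ge1,\qquad \gamma\omega_j/q_j+c_{j+1}\le z_j\quad(0\le j<M). \tag{9}
$$

Let $h^*$ be the supremum of $h=\sum_j\omega_j$ over admissible weights. The index $\alpha_{\rm c}=1-\beta/h^*$ depends only on $\beta$ and $M$.

**Theorem 3.** If a convex problem satisfies Assumption 2 and $\alpha_{\rm c}>0$, then $\alpha_{\rm c}J_\infty\le V_M$ on $\mathcal X$. We always have $\alpha_{\rm c}\ge\alpha_\infty$, with strict inequality when $M\ge2$ and $\beta^2>\beta+1$. Moreover,

$$
\limsup\frac{1-\alpha_{\rm c}}{1-\alpha_\infty}\le\frac2e
\qquad\text{as }\beta\to\infty\text{ and }M/\beta\to\infty. \tag{10}
$$

### B. Proof of the optimality bound and stability

Convexity enters through the following form of the standard first-order optimality condition.

**Lemma 1.** In a convex problem, partition the stages of (3) into blocks $I$. Let $a_I$ be the block costs of an optimal plan, and $b_I$ those of any plan from the same state. Then

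$$
V_n(x)\le\sum_I\sqrt{a_Ib_I}.
$$

*Proof.* The square root of a block cost is the Euclidean norm of a vector of nonnegative convex functions of the plan, so it is convex. Mixing the two plans therefore gives

$$
V_n(x)\le\sum_I\big((1-t)\sqrt{a_I}+t\sqrt{b_I}\big)^2,\qquad 0\le t\le1.
$$

Equality holds at $t=0$. Hence the derivative there, $2\sum_I(\sqrt{a_Ib_I}-a_I)$, is nonnegative. ∎

We also use the following identity, obtained by expanding the squares:

$$
V+\frac1\beta\big(\sqrt V-\sqrt{\gamma b}\big)^2=b+\frac1\rho\big(\sqrt V-\sqrt{b/\gamma}\big)^2. \tag{11}
$$

*Proof of Proposition 1.* Write $V=V_n(x)$, $a=l(x,\mu_n(x))$, $b=l(x,u)$ and $B=V_{n-1}(f(x,u))$.

(a) There is nothing to prove unless $b<V/\gamma$. In that case $B\ge V-b>\rho V$. Lemma 1, with the first stage as one block and the rest as another, gives $V\le\phi(a)$, where

$$
\phi(t)=\sqrt{tb}+\sqrt{(V-t)B}.
$$

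On $[V/\gamma,V)$ we have $b/t\le1\le B/(V-t)$, so $\phi$ is nonincreasing on $[V/\gamma,V]$. Assumption 1 places $a$ in this interval. Thus $V\le\phi(V/\gamma)$, which gives

$$
B\ge\big(\sqrt V-\sqrt{b/\gamma}\big)^2/\rho .
$$

Adding $b$ and using (11) proves (5) with $\sigma=1$.

(b) We have $(\sqrt V-\sqrt{\gamma b})_+\le\sqrt\gamma(\sqrt a-\sqrt b)_+\le\sqrt\gamma K|u-\mu_n(x)|$. Square this and apply the growth condition.

(c) Taking $u=\mu_n(x)$ gives the second inequality of Assumption 1. Taking $n=1$ and the first input of an optimal plan for $V_0(x)$ gives the first. The positive part in (5) vanishes. ∎

The next induction follows the pattern of [1]–[3]. The margin lets us use information about two consecutive horizons at the same state.

**Lemma 2.** Under Assumption 1 with margin $\sigma$, we have $V_{n+1}\le\Lambda_nV_n$ on $\mathcal X$ for $0\le n<M$.

*Proof.* The case $n=0$ is assumed. Let $n\ge1$ and $u=\mu_n(x)$. The induction hypothesis at $f(x,u)\in\mathcal X$ gives

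$$
Q_{n+1}(x,u)\le l(x,u)+\Lambda_{n-1}\big(V_n(x)-l(x,u)\big). \tag{12}
$$

If $V_n(x)=0$, this forces $V_{n+1}(x)=0$. Otherwise put $b=l(x,u)/V_n(x)\in[1/\gamma,1]$ and $\Lambda=V_{n+1}(x)/V_n(x)$. Combining (12) with (5) for $n+1$, and dividing by $V_n(x)$, gives (6) with $P=\Lambda_{n-1}$. Hence either $\Lambda<1$ or $\Lambda\le F_\sigma(\Lambda_{n-1})$. In both cases $\Lambda\le\Lambda_n$. ∎

*Proof of Theorem 1.* Let $\ell=l(x,\mu_M(x))$ and $x^+=f(x,\mu_M(x))$. Then $V_{M-1}(x^+)=V_M(x)-\ell\le\beta\ell$. By Lemma 2,

$$
V_M(x^+)\le V_M(x)-\ell+(\Lambda_{M-1}-1)\beta\ell=V_M(x)-\alpha_\sigma\ell. \tag{13}
$$

Summing along the closed loop proves (7).

(i) For $\sigma=0$, the best choice in (6) is $b=1/\gamma$. Thus $F_0(P)-1=\rho(P-1)$, which yields (1).

For $\sigma=\infty$, condition (6) reads $\Lambda\le\min\{\gamma b,\ b+(1-b)P\}$. Therefore $F_\infty(P)=\gamma P/(\beta+P)$, so $1-1/\Lambda_n=\rho^{n+1}$. This yields (2).

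For $\sigma=1$ we may assume $\gamma b\le\Lambda$, since otherwise lowering $b$ to $\Lambda/\gamma$ preserves (6). By (11), condition (6) then becomes

$$
\sqrt\Lambda\le\Big[\sqrt{b/\gamma}+\sqrt{\rho(1-b)}\Big]+(\sqrt P-1)\sqrt{\rho(1-b)} .
$$

The bracket is at most $1$ by Cauchy–Schwarz, and $1-b\le\rho$. Both bounds are attained at $b=1/\gamma$. Hence $\sqrt{F_1(P)}-1=\rho(\sqrt P-1)$, which yields (8).

(ii) We always have $F_\sigma(P)-1\le\rho(P-1)$. For $P>1$, equality requires $b=1/\gamma$ and a vanishing second term in (6), which is impossible when $\sigma>0$. Apply the strict inequality at $P=\gamma$ and the weak one afterwards.

(iii) Put $e_n=\Lambda_n-1$. Then $e_0=\beta$ and $e_n\le\rho e_{n-1}$, and $\alpha_\sigma>0$ means $e_{M-1}<1/\beta$. Fix $\delta\in(0,1)$.

For the upper bound, let $y=\sqrt{\gamma b}\ge1$ correspond to a maximizer in (6). Then

$$
\gamma(\Lambda_{n-1}-\Lambda_n)\ge\sigma(\sqrt{\Lambda_n}-y)_+^2+e_ny^2 .
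$$

If $y^2\ge1+\sigma$, the right side is at least $(1+\sigma)e_n$. Otherwise it is at least $\sigma(\sqrt{\Lambda_n}-\sqrt{1+\sigma})_+^2+e_n$. So there is $C=C(\sigma,\delta)$ such that it is at least $(1+\sigma-\delta)\Lambda_n$ whenever $\Lambda_n\ge C$. Consequently $\Lambda_n<C$ after at most $(1+o(1))\beta\ln\beta/(1+\sigma-\delta)$ steps. Another $(1+o(1))\beta\ln\beta$ steps bring $e_n$ below $1/\beta$.

For the lower bound, let $\beta>2(1+\sigma)$. Take $b=1/\gamma$ in (6), and use $(\sqrt{1+t}-1)^2\le t\min\{1,t\}$ for $t\ge0$. This gives

$$
e_n\ge e_{n-1}\Big(1-\frac{1+\sigma\min\{1,e_{n-1}\}}{\beta}\Big).
$$

It therefore takes at least $(1-o(1))\beta\ln\beta/(1+\sigma)$ steps for $e_n$ to fall below $\delta$, and its first value below $\delta$ is at least $\delta/2$. Reaching $1/\beta$ takes at least $(1-o(1))\beta\ln\beta/(1+\sigma\delta)$ further steps. Letting $\delta\to0$ completes the proof. ∎

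Suppose in addition that $l(x,u)\ge\psi_1(|x|)$ and $V_M(x)\le\psi_2(|x|)$ on $\mathcal X$, for class-$\mathcal K_\infty$ functions $\psi_1,\psi_2$. If $\alpha_\sigma>0$, then (13) makes $V_M$ a Lyapunov function, and the origin is asymptotically stable on $\mathcal X$.

### C. Proof of sharpness

The idea of realizing extremal cost sequences by a control system goes back to [4].

*Proof of Theorem 2(a).* For $1\le j<M$, let $b_j$ attain the maximum defining $\Lambda_j$. Since $F_\sigma(P)>1$ for $P>1$, we have $\Lambda_j>1$ and $b_j<1$. Put $L_j=\Lambda_j$ for $j<M-1$, and

$$
L=L_{M-1}=\min\{\Lambda_{M-1},1/\rho\}>1 .
$$

The states are the origin and the points $[j,r]=r(1,j)\in\mathbb R^2$, for $j\in\{-1,\dots,M-1\}$ and $0<r\le1$. Only those with $j=-1$ are unsafe. Let $\mathcal U=\{0,1,2\}$. The origin is absorbing, with $l(0,u)=u$. The other transitions are as follows.

| State | Input | Cost | Successor |
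|---|---|---|---|
| $[j,r]$, $j\ge1$ | $0$ | $b_jr$ | $[j-1,(1-b_j)r]$ |
| $[j,r]$, $0\le j<M-1$ | $1$ | $L_jr$ | origin |
| $[M-1,r]$ | $1$ | $Lr/\gamma$ | $[M-1,\rho Lr]$ |
| $[j,r]$, $j\ge0$ | $2$ | $r/2$ | $[-1,r/2]$ |
| $[-1,r]$ | any | $r$ | origin |

At $[0,r]$, input $0$ acts as input $1$.

Every transition costs at least the decrease in $r$, so reaching the origin from $[j,r]$ costs at least $r$. A path of $\tilde N$ steps that does not reach the origin must begin with at least $\tilde N-M$ uses of the third row. These cost at least $Lr(1-\rho^{\tilde N-M})$, which exceeds $r$ for large $\tilde N$. Input $2$ achieves total cost $r$. Hence $V_0([j,r])=r$ on $\mathcal X$.

We claim that, for $0\le n\le M$ and $j\ge0$,

$$
V_n([j,r])=\begin{cases}r,&n\le j,\\ L_jr,&n>j.\end{cases}
$$

Assume this for $n-1$. Input $1$ then has $Q_n=L_jr$. For $j\ge1$, input $0$ has $Q_n=r$ if $n\le j$. If $n>j$, then (6) shows that it has

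$$
Q_n=\big(b_j+(1-b_j)\Lambda_{j-1}\big)r\ge L_jr+\frac\sigma\beta\big(\sqrt{L_jr}-\sqrt{\gamma b_jr}\big)_+^2 .
$$

This proves the claim, and also (5) in this last case. In every other case the safe input has stage cost at least $V_n/\gamma$. Thus the margin is $\sigma$. Assumption 1 holds with $\mu_n=0$ for $n\le j$ and $\mu_n=1$ for $n>j$, since also $L_0\le\gamma$.

From $x=[M-1,r]$, the closed loop uses the third row forever. If $\alpha_\sigma>0$, then $L=\Lambda_{M-1}$ and

$$
J_\infty(x)=\frac{Lr}{\gamma(1-\rho L)}=\frac{V_M(x)}{\alpha_\sigma}.
$$

Otherwise $\rho L=1$, and the cost is infinite. ∎

*Proof of Theorem 2(b).* The upper bound follows from Theorem 1 and Proposition 1(a). We prove the lower bound in four steps.

*Step 1: the system.* Choose $0<a<\sqrt\rho$, $g>1/a$ and $0<\varepsilon_1<\sqrt\gamma-1$. Put

$$
\varepsilon_j=\varepsilon_1(a/g)^{j-1},\qquad\kappa=a(1+\varepsilon_M),
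$$

and require $\kappa\le1$. The state is $x=(w,\theta_0,\dots,\theta_M)$, and the input is $v\in\mathcal U=[0,1]^M$. With $s=w+\sum_jv_j$, define

$$
w^+=as,\qquad \theta_{j-1}^+=g(\theta_j-v_j)\ \ (1\le j\le M),\qquad\theta_M^+=\kappa v_M .
$$

The stage cost is $l(x,v)=s^2+\eta(|x|^2+|v|^2)$, where $\eta>0$ will be small. The polytope $\mathcal X$ is given by

$$
\theta_0=0,\qquad\theta_j\ge0,\qquad\sum_{j=1}^M\frac{\theta_j}{\varepsilon_j}\le w,\qquad w+\sum_{j=1}^Mg^j\theta_j\le1. \tag{14}
$$

One can view $\theta_j$ as a debt due in $j$ steps and $v_j$ as a repayment. Repaying the most distant debt creates a new one just beyond the constraint horizon.

Let $\pi_n(x)$ be the input with $v_j=\theta_j$ for $j\le n$ and $v_j=0$ otherwise. For $n\ge1$ this input is safe. The first two conditions in (14) are clearly preserved, and we check the other two.

- If $n<M$, then $\sum_j\theta_j^+/\varepsilon_j=a\sum_{j>n}\theta_j/\varepsilon_j\le aw\le w^+$. The last expression in (14) does not increase, because $a<1<g$.
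- If $n=M$, then $\sum_j\theta_j^+/\varepsilon_j=\kappa\theta_M/\varepsilon_M\le a(w+\theta_M)\le w^+$. The last expression does not increase, because $a(w+\theta_M)\le\kappa w$ and $\kappa\le1$.

In particular, $\mathcal X$ is control invariant.

*Step 2: the optimal plans.* Let $\tilde N\ge M$. Consider the problem with $n\in\{0,\dots,M\}$ constrained steps and total length $H\in\{\tilde N,\dots,N\}$. We show that, for large $\tilde N$ and then small $\eta$, its unique optimizer is

$$
\bar v=(\pi_n(x),0,\dots,0).
$$

This plan is feasible, because at times $1,\dots,n-1$ it has $\theta_1=0$, so the zero input equals $\pi_1$.

Every feasible plan is nonnegative. The constraints $\theta_0(j)=0$ also give

$$
\sum_{i=0}^{j-1}g^{-i}v_{j-i}(i)=\theta_j,\qquad1\le j\le n. \tag{15}
$$

These equations involve disjoint sets of variables. Let $G_j(i)$ be the derivative of the total cost with respect to $v_j(i)$ at $\bar v$. Suppose that

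$$
\text{all }G_j(i)>0,\qquad g^iG_{j-i}(i)>G_j(0)\quad(1\le i<j\le n). \tag{16}
$$

Then (15) gives $\langle G,v-\bar v\rangle\ge0$ for every feasible $v$. By strict convexity, $\bar v$ is the unique optimizer.

The case $x=0$ is trivial, so let $w>0$. Put $s_n=w+\sum_{j=1}^n\theta_j$ and $S_m=\sum_{i=0}^{m-1}a^{2i}$. For $\eta=0$, the cost of $\bar v$ is $S_Hs_n^2$, and

$$
G_j(i)=2s_na^iS_{H-i}.
$$

Since $ag>1$ and $S_{H-i}/S_H\to1$ for $i<M$, condition (16) holds for large $\tilde N$. Fix such an $\tilde N$. The $\eta$-term changes $G$ by $O(\eta|x|)$, and $|x|=O(s_n)$ uniformly on $\mathcal X$. Hence (16) persists on $\mathcal X\setminus\{0\}$ for small $\eta$.

*Step 3: Assumption 1.* Uniformly on $\mathcal X$,

$$
V_n(x)=(1+O(\eta))S_{n+\tilde N}s_n^2,\qquad l(x,\mu_n(x))\ge s_n^2 .
$$

We have $S_m<1/(1-a^2)<\gamma$ and $(s_1/s_0)^2\le(1+\varepsilon_1)^2<\gamma$. Also $S_{\tilde N+1}/S_{\tilde N}\to1$. Thus Assumption 1 holds if $\tilde N$ is chosen large and then $\eta$ small.

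*Step 4: the closed loop.* Take a small $w>0$, with $\theta_M=\varepsilon_Mw$ and all other $\theta_j=0$. The feedback $\mu_M=\pi_M$ gives $x^+=\kappa x$. If $\kappa<1$, then

$$
J_\infty(x)=\frac{l(x,\mu_M(x))}{1-\kappa^2}\ge\frac{V_M(x)}{\gamma(1-\kappa^2)} .
$$

Let $a\uparrow\sqrt\rho$, $ag\downarrow1$ and $\varepsilon_1\uparrow\sqrt\gamma-1$. Then $\gamma(1-\kappa^2)$ tends to $\alpha_1$ from above. If $\alpha_1\ge0$, we have $\kappa<1$ throughout, and the stated supremum follows.

If $\alpha_1<0$, choose parameters with $a(1+\varepsilon_M)>1$, and decrease $\varepsilon_1$ until $\kappa=1$. Then $x$ is a nonzero equilibrium with infinite cost. For a constraint horizon $1\le n<M$ and the same $N$, Step 2 shows that the feedback is $\pi_n$. It has $v_M=0$, so all $\theta_j$ vanish after $M$ steps and $w$ then decays geometrically. ∎

### D. Proof of the bound under cost controllability

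We use the candidate plans of the LP analysis [4], but compare them through Lemma 1. We also replace $V_M$ by a weighted sum of predicted costs.

*Proof of Theorem 3.* Consider the optimal plan used at a closed-loop state. Let $a_0,\dots,a_{M-1}$ be its first stage costs and $a_M$ the cost of its whole tail. Put $A_j=\sum_{i\ge j}a_i$. Primes denote the same quantities at the next closed-loop state.

*The performance bound.* Fix $0\le j<M$. From the next state, follow the old plan for $j$ steps, and then use an optimal plan for $V_{M-j}$. By Assumption 2, this second part costs at most $\gamma a_{j+1}$. Lemma 1 gives

$$
A_0'\le\sum_{i<j}\sqrt{a_i'a_{i+1}}+\sqrt{\gamma a_{j+1}A_j'} .
$$

Use $2\sqrt{a_i'a_{i+1}}\le a_i'+a_{i+1}$ and $2\sqrt{\gamma a_{j+1}A_j'}\le\gamma a_{j+1}/q_j+q_jA_j'$ to obtain

$$
A_0'-(q_j-1)A_j'\le\sum_{i<j}a_{i+1}+\gamma a_{j+1}/q_j. \tag{17}
$$

For admissible weights, let $C_i=\sum_{j\le i}c_j$ and

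$$
Y=hA_0-\sum_{j<M}c_jA_j=\sum_{i=0}^M(h-C_i)a_i .
$$

Since $h-C_M=z_{M-1}-1\ge0$, we have $0\le Y\le hV_M$. Multiply (17) by $\omega_j$ and sum over $j$. The left side becomes $Y'$. By (9), the coefficient of $a_{i+1}$ on the right satisfies

$$
\sum_{j>i}\omega_j+\gamma\omega_i/q_i\le1+h-C_{i+1}.
$$

Since $C_0=0$ and $A_1\le\beta a_0$, it follows that

$$
Y'\le Y-ha_0+A_1\le Y-(h-\beta)a_0 .
$$

For $h>\beta$, summation gives $(1-\beta/h)J_\infty\le V_M$. Now let $h\uparrow h^*$.

*Comparison with (2).* Taking all $q_j=1$ and $\gamma\omega_j=z_j$ gives $z_j=\rho^{-(j+1)}$ and $h=\rho^{-M}-1$. This is exactly the index (2).

For $M\ge2$, change only $q_{M-1}$ to a number $q$ slightly above $1$, and solve the $M$ indexed inequalities in (9) as equalities. These weights are admissible by continuity. With $d=\gamma/q+q-2$, the last two equalities give

$$
z_{M-2}=d\,\omega_{M-1},\qquad \rho^{-(M-2)}=z_{M-3}=(\beta d+q-1)\,\omega_{M-1}/\gamma .
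$$

Therefore

$$
1+h=z_{M-2}+\omega_{M-1}=\rho^{-(M-2)}\frac{\gamma(d+1)}{\beta d+q-1}.
$$

Its logarithmic derivative at $q=1$ is $1/\gamma-1/\beta^2$, which is positive when $\beta^2>\beta+1$.

*The limit (10).* It suffices to prove $\liminf\rho^Mh^*\ge e/2$. Fix a smooth function $q:[0,T]\to[1,\infty)$, and put

$$
\Delta=(1-\gamma^{-1/2})/\gamma,\qquad m=\lfloor T/\Delta\rfloor .
$$

For $j<M-m$, take $q_j=1$ and $\gamma\omega_j=z_j$. For the last $m$ indices take $\omega_j=\Delta q_jz_{j-1}$, where $q_{M-m}=1$ and $q_j=q((j-M+m)\Delta)$ afterwards.

On these last indices, $\gamma\omega_j/q_j=(1-\gamma^{-1/2})z_{j-1}$, while $c_{j+1}$ and $z_j-z_{j-1}$ are $O(z_{j-1}/\gamma)$. So the indexed inequalities in (9) hold for large $\gamma$. After division by $\rho^{-(M-m)}$, and apart from its first step, the recursion for $z_j$ is Euler's scheme for

$$
\dot z=q(2-q)z,\qquad z(0)=1 .
$$

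As $M/\beta\to\infty$, it follows that $z_{M-1}\to\infty$, so the weights are eventually admissible. Since $\rho^m\to e^{-T}$ and $\rho^M\to0$,

$$
\rho^Mh\longrightarrow e^{-T}\Big(1+\int_0^Tqz\,dt\Big). \tag{18}
$$

To choose $q$, fix $R>r>0$. Let $p$ solve $\dot p=-(1+2p)^2/(4p)$ with $p(0)=R$, and let $T$ be the time at which $p=r$. Then

$$
T=\Big[\ln(1+2p)+\frac1{1+2p}\Big]_{p=r}^{p=R}.
$$

Set $q=1+1/(2p)$. Differentiation gives $\frac{d}{dt}(pz)=-qz$, so the integral in (18) equals $R-rz(T)$. Since $q(2-q)\le1$, we have $z(T)\le e^T$. As $r\to0$, the limit in (18) therefore tends to

$$
\frac{1+R}{1+2R}\exp\Big(1-\frac1{1+2R}\Big).
$$

This tends to $e/2$ as $R\to\infty$. ∎

## IV. Application: safety-critical control

### A. Control barrier functions

Consider linear dynamics, a positive definite quadratic cost, and convex sets $\mathcal X$ and $\mathcal U$. Given affine barrier functions $B_i$ and a rate $\lambda\in(0,1]$, let

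$$
\mathcal U(x)=\{u\in\mathcal U:\ f(x,u)\in\mathcal X,\ \ B_i(f(x,u))\ge(1-\lambda)B_i(x)\text{ for all }i\}.
$$

If these sets are nonempty on $\mathcal X$, the problem is convex in the sense of Definition 1. The double integrator in [1] has dynamics, cost and constraints of this type. Whenever Assumption 1 holds on $\mathcal X$, the index (8) can therefore replace (1), with the same controller and the same $\beta$.

### B. Numerical comparison

The table evaluates (1) and (8). Here $M_0$ and $M_1$ are the least constraint horizons for which $\alpha_0$ and $\alpha_1$ are positive.

| $\beta$ | $M_0$ | $M_1$ | $\alpha_0$ at $M_0$ | $\alpha_1$ at $M_0$ |
|---|---|---|---|---|
| 3 | 9 | 8 | 0.099 | 0.369 |
| 10 | 50 | 42 | 0.063 | 0.561 |
| 100 | 927 | 756 | 0.004 | 0.820 |

For example, at $\beta=10$ and $M=50$, the guaranteed bound on $J_\infty/V_\infty$ falls from about $15.9$ to about $1.78$.

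## V. Conclusion

Under the assumption of [1], we found the exact worst-case suboptimality of MPC with a constraint horizon, both for convex quadratic problems and for nonlinear problems with a given finite margin. Under cost controllability with a constant bound, convexity also improves the LP index.

Our extremal examples use long unconstrained tails, and the dimension of the linear ones grows with $M$. Better bounds may therefore hold for short tails or in fixed dimension. We have not shown that the factor $2/e$ in Theorem 3 is optimal.
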